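# A Computational Limit on Differentially Private Outcome Weighted Learning with Estimated Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies, the weights of outcome weighted learning (OWL) come from a propensity model fitted to the sensitive data. The analysis of Giddens et al. suggests that, in large samples, this step adds almost nothing to the cost of differential privacy (DP). We show, under average-case hardness assumptions, that no polynomial-time procedure has this property, even when the propensity is logistic and the only task is to pick the better of two treatments. Let $\kappa$ be the squared norm of the propensity coefficients times the top eigenvalue of the feature second-moment matrix. Under a random constraint satisfaction hypothesis, regret $\alpha$ with probability $1-\rho$ requires $\Omega(\kappa\log(1/\rho)/(\alpha^2\epsilon))$ records. With unlimited time, the privacy term is only $O(\log(1/\rho)/(\alpha\epsilon))$. A convex program attains the lower bound when the mean benefit is linear, and attains its dependence on $\kappa,\epsilon,\rho$ for arbitrary benefits. Under exponential hardness of continuous learning with errors, the loss is polynomial in the number of features at every polynomial sample size.

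## I. Introduction

OWL [2] learns a treatment rule by solving a classification problem in which each participant is weighted by the observed benefit divided by the propensity score. In a randomized trial the propensity is known. In an observational study it is estimated, so one record can move every weight. We ask how cheaply a private learner can accommodate this. The answer depends on its running time.

### A. Background

Giddens et al. [1] privatize weighted empirical risk minimization (wERM) with noise proportional to $C+2W$, where $W$ bounds the weights and $C$ accounts for their estimation. At fixed accuracy, the noise term in their excess risk bounds is controlled with probability $1-\rho$ once
$$n\gtrsim (C+2W)\,\frac{p+\log(1/\rho)}{\epsilon}.\tag{1}$$
For weights fitted on a large sample, [1, Theorem 7] takes $C=H/n$. In logistic regression, $H$ is of order $1/b_x$, where $b_x$ is the least eigenvalue of $\mathbb E[\mathbf x\mathbf x^\top]$ [1, Proposition 8]. Estimated weights would then be free for $n\gg H$.

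That value of $C$ rests on an expansion that holds in probability, whereas DP concerns all neighboring datasets. One might hope to recover (1) by fitting the propensity differently or changing the mechanism. We rule out every such repair that runs in polynomial time.

### B. Related Work

The closest work on the problem is [3], which notes the asymptotic nature of the argument in [1] and proves deterministic stability bounds for particular weighting methods. [4], [5] privatize the propensity model, [6] aggregates non-private fits over folds, and [7] estimates a single regression parameter privately. To our knowledge, no computational lower bound has been published for private treatment choice.

[8] showed how hardness of robust estimation transfers to DP, and Lemma 6 is a version of their argument. For linear regression with unknown covariance, [9] proves a square-root barrier for robust statistical query algorithms, and [10] gives evidence for condition-number-dependent gaps in robust and private estimation. These results concern the whole coefficient vector. Ours concern a one-bit decision and apply to all polynomial-time learners.

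Turning a learner into a refutation algorithm, and the pairwise uniform distribution in Section II-C, follow [11]. Applying polynomial features to continuous learning with errors follows [12], [13]. Those papers show that non-private learning is hard, while our problem is easy without privacy. Our algorithm draws on the semidefinite scores of [14] and the duality between reweighting and covariance bounds in [15].

### C. Our Contributions

First, we prove a lower bound for polynomial-time private learners with estimated weights (Theorem 7). The hard distributions satisfy all the conditions of [1, Proposition 8].

Second, we show that a gap persists at every polynomial sample size and grows with the number of features (Theorem 8).

Third, we give a polynomial-time learner that matches the first bound (Theorem 9). It lifts a Lipschitz loss to one that is both convex and bounded.

**Table I.** Coefficient of $\log(1/\rho)/\epsilon$ in the sample size for regret $\alpha$. The lower bounds are conditional.

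| Weights | Time | Coefficient |
|---|---|---|
| known | polynomial | $O(1/\alpha)$ |
| estimated | unlimited | $O(1/\alpha)$ |
| estimated, linear mean benefit | polynomial | $\Theta(\kappa/\alpha^2)$ |
| estimated, arbitrary benefit | polynomial | $\Omega(\kappa/\alpha^2)$ and $O(\kappa/\alpha^4)$ |
| estimated, $b_x=p^{-9}$, any polynomial $n$ | polynomial | $p^{\Omega(1)}$ |

## II. Preliminaries

We write $\sigma(s)=1/(1+e^{-s})$ and $\ell(s)=\log(1+e^{-s})$. From here on, $\lesssim$ hides an absolute constant, and a hypothesis $n\gtrsim\cdots$ requires a sufficiently large one. Algorithms read real inputs to the precision their running time allows. Rounding errors in our reductions can be made exponentially small and are ignored.

### A. Outcome Weighted Learning (OWL)

A dataset $D$ has $n$ i.i.d. records $d=(\mathbf x,y,B)$, with features $\mathbf x\in\mathbb R^p$, treatment $y\in\{-1,1\}$ and benefit $B$. Let $\mu(\mathbf x,y)=\mathbb E[B\mid\mathbf x,y]$. The value of a rule $T$ is
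$$V(T)=\mathbb E\Big[\frac{B\,\mathbf 1\{y=T(\mathbf x)\}}{P(y\mid\mathbf x)}\Big]=\mathbb E\,\mu(\mathbf x,T(\mathbf x)).$$

**Definition 1.** A learner is *$(\alpha,\rho)$-accurate* for a finite list $\mathcal T$ of rules if, for every distribution under consideration, its output satisfies $V(\hat T)\ge\max_{T\in\mathcal T}V(T)-\alpha$ with probability at least $1-\rho$. It is *efficient* if computing $n=n(p)$, running the learner and evaluating $\hat T$ take time polynomial in $p$.

The output need not belong to $\mathcal T$, and $\epsilon,\delta,\rho$ may depend on $p$. Our lower bounds use the list $\mathcal T_0=\{-1,+1\}$ of constant rules.

### B. Differential Privacy (DP)

**Definition 2.** $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $P\{\mathcal M(D')\in S\}\le e^\epsilon P\{\mathcal M(D)\in S\}+\delta$ for all $S$ and all $D,D'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

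By iteration, datasets that differ in at most $j$ records satisfy
$$P\{\mathcal M(D')\in S\}\le e^{j\epsilon}\big(P\{\mathcal M(D)\in S\}+\delta/\epsilon\big).\tag{2}$$

Put $J=\log(2|\mathcal T|/\rho)$. Given scores $S_T(D)$ of global sensitivity $\Delta$, the exponential mechanism [16] draws $T$ with probability proportional to $\exp(\epsilon S_T/(2\Delta))$. It is $\epsilon$-DP, and with probability at least $1-\rho/2$ the selected score is within $2\Delta J/\epsilon$ of the largest.

### C. Hardness Assumptions

For odd $k$, a *constraint* is a vector $\mathbf a\in\{-1,0,1\}^N$ with exactly $k$ nonzero entries. An assignment $\mathbf s\in\{-1,1\}^N$ satisfies it if $\mathbf a^\top\mathbf s=1$. A random instance has $n'=\lceil N^{1.45}\rceil$ independent uniform constraints.

**Assumption 3 (Random constraint satisfaction).** For each fixed odd $k\ge81$, no randomized polynomial-time algorithm does both of the following for all large $N$:

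- accept a random instance with probability at least $2/3$;
- reject, with probability at least $2/3$, every instance of that size in which some assignment satisfies at least a $1-2/k$ fraction of the constraints.

This is a randomized, polynomial-density version of the hypothesis of [17], which generalizes that of [18]. To see why it is expected to hold, draw a point of $\{-1,1\}^k$ uniformly from those with sum 1 with probability $k/(k+1)$, and take $(-1,\dots,-1)$ otherwise. The sum has mean 0 and second moment $k$, so this exchangeable law is pairwise uniform. By [19, Theorem 1.1], sum-of-squares proofs need degree $\tilde\Omega(N^{0.1})$ to certify that no assignment satisfies a $1-2/k$ fraction of a random instance.

In *continuous learning with errors* (CLWE), one receives pairs $(\mathbf z,\vartheta)$ with $\mathbf z\sim\mathcal N(0,I_N)$. In the null case, $\vartheta$ is uniform on $[0,2\pi)$ and independent of $\mathbf z$. In the planted case,
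$$\vartheta=\sqrt{8\pi N}\,\mathbf v^\top\mathbf z+\xi\pmod{2\pi},\qquad\xi\sim\mathcal N(0,1/N),$$
for a hidden uniform unit vector $\mathbf v$.

**Assumption 4 (CLWE).** No algorithm identifies each case with probability at least $2/3$, for all large $N$, in time (i) $2^{c_0N}$, for some $c_0>0$; or, more weakly, (ii) $2^{N^a}$, for some $a\in(1/2,1)$.

These are the parameters $\gamma=2\sqrt N$ and $\beta=(2\pi N)^{-1/2}$ of [20], where polynomial-factor worst-case lattice problems in dimension $N$ are quantumly reduced to CLWE. We assume the stated running times directly.

## III. The Cost of Estimated Weights

### A. Regularity Conditions

**Assumption 5.** We use the following conditions.

- **A1.** $\|\mathbf x\|\le1$ and $B\in[0,1]$.
- **A2.** $P(y\mid\mathbf x)=\sigma(y\,\mathbf x^\top\boldsymbol\beta_0)$ for an unknown $\boldsymbol\beta_0$, with $|\mathbf x^\top\boldsymbol\beta_0|\le1$ almost surely.
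- **A3.** $\|\boldsymbol\beta_0\|\le R$ and $\mathbb E[\mathbf x\mathbf x^\top]\preceq\lambda I$, where $\kappa:=\lambda R^2\ge1$.
- **A4.** $\mathbb E[\mathbf x\mathbf x^\top]\succeq b_xI$.
- **A5.** $\mu(\mathbf x,y)=\frac12+\mathbf x^\top\boldsymbol\gamma_y$ with $\|\boldsymbol\gamma_{\pm1}\|\le R$.

The learner knows $R,\lambda,b_x$. Conditions A1, A2 and A4 are those of [1, Proposition 8], with $W=1+e$ and $H=2(1+e)^2/b_x$. They imply $\|\boldsymbol\beta_0\|^2\le1/b_x$, so under them $\kappa$ can be taken to be the condition number $\lambda/b_x$.

### B. Lower Bounds

A private learner must still work on data that are close to the model. Lemma 6 makes this precise. All proofs are in the supplementary materials.

**Lemma 6.** Let $\mathcal M$ be $(\epsilon,\delta)$-DP and $(\alpha,\rho)$-accurate for $\mathcal T_0$ under $P$. Suppose a treatment $y^*$ and a feature distribution $\nu$ satisfy
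$$V(y^*)-V(T)\ge10\alpha\,\nu\{T\ne y^*\}\quad\text{for all rules }T.$$
Let $(D',\mathbf x')$ be coupled with $(D,\mathbf x)$, where $D\sim P^n$ and where $\mathbf x\sim\nu$ is independent of $D'$. Suppose $D$ and $D'$ differ in at most $h$ records in expectation, and $P\{\mathbf x\ne\mathbf x'\}\le1/20$. If
$$e^{20h\epsilon}(\rho+\delta/\epsilon)\le1/20,\tag{3}$$
then the rule $\mathcal M(D')$ assigns $y^*$ to $\mathbf x'$ with probability at least $3/4$.

**Theorem 7 (Main result).** Suppose Assumption 3 holds. Fix $\kappa\ge1$ and $0<\alpha\le\min\{10^{-2},10^{-5}\kappa\}$. There are parameters $R^2=O_{\kappa,\alpha}(p)$, $\lambda=\kappa/R^2$ and $b_x\ge\alpha\lambda/\kappa$ with the following property. Every efficient $(\epsilon,\delta)$-DP learner with $n\le p^{1.4}$ that is $(\alpha,\rho)$-accurate for $\mathcal T_0$ under A1–A5 has, for infinitely many $p$,
$$n\ \ge\ 10^{-7}\,\frac{\kappa}{\alpha^2\epsilon}\,\log\frac1{20(\rho+\delta/\epsilon)}.\tag{4}$$

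The proof builds two studies in which treatment $+1$ appears better. One is a randomized trial. In the other, the association comes from a confounder that is linear in the features, and treatment $-1$ is better. Logistic regression finds this confounder. After a small fraction of the records is changed, however, detecting it is computationally hard, and a private learner cannot respond strongly to that change.

In Theorem 7, $H=O_{\kappa,\alpha}(p)$, so its range includes sample sizes with $H/n\to0$. The next theorem allows any polynomial sample size.

**Theorem 8.** Consider an efficient $(\epsilon,\delta)$-DP learner that is $(1/120,\rho)$-accurate for $\mathcal T_0$ under A1, A2 and A4 with $b_x=p^{-9}$. For infinitely many $p$,
$$n\ \ge\ \frac{\Gamma(p)}{\epsilon}\log\frac1{20(\rho+\delta/\epsilon)}.$$
Under Assumption 4(i), $\Gamma(p)=p^c$, where $c>0$ depends only on $c_0$ and the exponent of the learner's running time. Under Assumption 4(ii), $\Gamma(p)=\exp\{(\log p)^{2-1/a-o(1)}\}$.

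For example, take $\epsilon=1$, $\delta=0$ and $n=p^{10}$, so that $H/n\to0$. A guarantee of the form (1) with bounded $C$ would give failure probability $e^{-\Omega(n)}$. Under Assumption 4(i), an efficient learner fails with probability at least $\frac1{20}e^{-n/p^c}$ for infinitely many $p$.

A constant rule is optimal in all our hard distributions, and regret is at most the excess weighted hinge risk [2, Theorem 3.2]. Both theorems therefore also apply to the population excess hinge risk studied in [1], measured against the constant predictors $\pm1$.

### C. A Matching Algorithm

We express $V(T)$ through the optimal value of a convex program. For arbitrary benefits, set $j=1$, $t=\alpha/20$, $\zeta=t^2/10$ and
$$F_T(r;d)=\ell(yr)+t\,B\,\mathbf 1\{y=T(\mathbf x)\}(1+e^{-yr}).\tag{5}$$
Under A5, we use the doubly robust score [21] instead. Set $j=3$, $t=1/300$, $\zeta=\alpha t/110$, $\tilde B=B-\frac12$ and
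$$F_T(r,a_1,a_{-1};d)=\ell(yr)+(\tilde B-a_y)^2+t\big\{a_{T(\mathbf x)}+\mathbf 1\{y=T(\mathbf x)\}(1+e^{-yr})(\tilde B-a_y)\big\}.\tag{6}$$
In either case, extend $F_T/10$ from a box to $\mathbb R^j$ by
$$\varphi_T(\mathbf r;d)=\min_{\mathbf r'\in[-2,2]^j}\big\{F_T(\mathbf r';d)/10+\|\mathbf r-\mathbf r'\|\big\}.$$

**Algorithm 1.**

1. Set $K=\kappa/\zeta$ and $\mathcal K=\{(\Theta,\Lambda):\Theta\in\mathbb R^{p\times j},\ \Lambda\succeq\Theta\Theta^\top,\ \operatorname{tr}\Lambda\le3R^2\}$.
2. For each $T\in\mathcal T$, compute, to within $1/n$,
$$S_T(D)=\min_{(\Theta,\Lambda)\in\mathcal K}\frac1n\sum_{i=1}^n\Big(\varphi_T(\Theta^\top\mathbf x_i;d_i)-\frac{\mathbf x_i^\top\Lambda\mathbf x_i}{K}\Big)_+.\tag{7}$$
3. Return the rule selected by the exponential mechanism with $\Delta=4K/n$.

Clipping the loss would bound the sensitivity but destroy convexity. The term in $\Lambda$ bounds each summand and preserves convexity.

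### D. Theoretical Utility Analysis

**Theorem 9.** Let $\alpha,\epsilon\in(0,1]$. Algorithm 1 is $\epsilon$-DP and runs in polynomial time. Under A1–A3 it is $(\alpha,\rho)$-accurate for $\mathcal T$ if
$$n\gtrsim\frac1{\alpha^4}\Big(R^2\log(2p)+\frac{\kappa J}{\epsilon}\Big).$$
If A5 also holds and (6) is used, $\alpha^4$ can be replaced by $\alpha^2$.

The factor $\kappa$ disappears if we drop any one of efficiency, privacy and estimation of the weights. These benchmarks use standard tools. Part (i) follows the minimum-distance and minimax-value ideas of [22], [23].

**Proposition 10.** Under A1 and A2, for $\alpha\le1$, $(\alpha,\rho)$-accuracy is achieved by

1. an $\epsilon$-DP learner with unlimited time, if $n\gtrsim(p+J)/\alpha^2+J/(\alpha\epsilon)$;
2. a non-private polynomial-time learner, if $n\gtrsim(p+J)/\alpha^4$;
3. an $\epsilon$-DP polynomial-time learner that knows $\boldsymbol\beta_0$, if $n\gtrsim J/\alpha^2+J/(\alpha\epsilon)$.

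**Corollary 11.** In the setting of Theorem 7, let $\delta=0$, $\epsilon\le1$, $\rho\le1/100$ and $p^{1.1}\le\log(1/\rho)/\epsilon\le p^{1.3}$. Up to absolute constants,
$$\frac{\kappa\log(1/\rho)}{\alpha^2\epsilon}$$
records suffice for an efficient private learner for all large $p$, and are necessary for infinitely many $p$. With unlimited time, $O(\log(1/\rho)\{\alpha^{-2}+(\alpha\epsilon)^{-1}\})$ records suffice.

At fixed confidence, the regret due to privacy is thus of order $\sqrt{\kappa/(n\epsilon)}$ in polynomial time, compared with $1/(n\epsilon)$ in unlimited time.

## IV. Discussion

Under either hardness assumption, the cost of estimated weights in [1] cannot be removed by a better polynomial-time procedure. Randomized trials, which include all the experiments in [1], are unaffected.

The results have limits. The gaps appear when the privacy term dominates the sample size, which requires a small budget or high confidence. Theorem 7 treats $\kappa$ and $\alpha$ as constants, and we do not know whether its exact rate persists beyond $p^{3/2}$ records. Without A5, the dependence on accuracy is determined only between $\alpha^{-2}$ and $\alpha^{-4}$. It also remains open whether the exponent in Theorem 8 can be made independent of the running time.

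## References

[1] S. Giddens, Y. Zhou, K. R. Krull, T. M. Brinkman, P. X. K. Song, F. Liu, "A differentially private weighted empirical risk minimization procedure and its application to outcome weighted learning," arXiv:2307.13127.

[2] Y. Zhao, D. Zeng, A. J. Rush, M. Kosorok, "Estimating individualized treatment rules using outcome weighted learning," *JASA*, 2012.

[3] J. Lee, G. Chen, "Differentially private two-stage empirical risk minimization with applications to individualized treatment rule," arXiv:2602.12604.

[4] S. K. Lee, L. Gresele, M. Park, K. Muandet, "Privacy-preserving causal inference via inverse probability weighting," arXiv:1905.12592.

[5] Y. Ohnishi, J. Awan, "Differentially private covariate balancing causal inference," arXiv:2410.14789.

[6] C. Lebeda, M. Even, A. Bellet, J. Josse, "Model agnostic differentially private causal inference," arXiv:2505.19589.

[7] G. Brown, E. Linder, M. Majid, V. Singhal, "Privately estimating monotone statistics in polynomial time," arXiv:2605.27912.

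[8] K. Georgiev, S. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," arXiv:2211.00724.

[9] I. Diakonikolas, W. Kong, A. Stewart, "Efficient algorithms and lower bounds for robust linear regression," arXiv:1806.00040.

[10] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan, "On efficient robust regression with subquadratic samples," arXiv:2605.18042.

[11] A. Daniely, N. Linial, S. Shalev-Shwartz, "From average case complexity to improper learning complexity," *STOC*, 2014.

[12] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," *COLT*, 2023.

[13] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," *NeurIPS*, 2022.

[14] S. Hopkins, G. Kamath, M. Majid, "Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism," *STOC*, 2022.

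[15] Y. Cheng, I. Diakonikolas, R. Ge, "High-dimensional robust mean estimation in nearly-linear time," *SODA*, 2019.

[16] F. McSherry, K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[17] B. Barak, G. Kindler, D. Steurer, "On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction," *ITCS*, 2013.

[18] U. Feige, "Relations between average case complexity and approximation complexity," *STOC*, 2002.

[19] P. Kothari, R. Mori, R. O'Donnell, D. Witmer, "Sum of squares lower bounds for refuting any CSP," arXiv:1701.04521.

[20] J. Bruna, O. Regev, M. J. Song, Y. Tang, "Continuous LWE," *STOC*, 2021.

[21] J. Robins, A. Rotnitzky, L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *JASA*, 1994.

[22] Y. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

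[23] N. Jiang, J. Huang, "Minimax value interval for off-policy evaluation and policy optimization," *NeurIPS*, 2020.

[24] J. Tropp, *An Introduction to Matrix Concentration Inequalities*, 2015.

[25] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[26] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, 2013.

# Supplementary Materials

## V. Proofs of Lemma 6 and Theorem 7

*Proof of Lemma 6.* Let $S$ be the set of rules with $V(T)<V(y^*)-\alpha$. By Markov's inequality, $D$ and $D'$ differ in at most $20h$ records with probability at least $19/20$. Apply (2) conditionally on $(D,D')$ and average:
$$P\{\mathcal M(D')\in S\}\le\tfrac1{20}+e^{20h\epsilon}(\rho+\delta/\epsilon)\le\tfrac1{10}.$$
A rule outside $S$ differs from $y^*$ at $\mathbf x$ with probability at most $1/10$. Replacing $\mathbf x$ by $\mathbf x'$ adds at most $1/20$. ∎

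The next lemma lets both constructions meet A4.

**Lemma 12 (Padding).** Let $\eta\le1/2$, and let $\mathbf z\in\mathbb R^q$ have second-moment matrix $\Sigma_0\preceq(2\eta/q)I$. Suppose $\boldsymbol\beta=0$ or $\boldsymbol\beta^\top\Sigma_0\boldsymbol\beta\ge1/4$, and let $\Pi$ be the projection onto $\boldsymbol\beta^\perp$. With probability $\eta$, replace $\mathbf z$ by $\pm\Pi\mathbf e_i$, with a uniform sign and a uniform index $i$. The resulting second-moment matrix satisfies
$$(16\|\boldsymbol\beta\|^2+q/\eta)^{-1}I\preceq\Sigma\preceq(3\eta/q)I.$$

*Proof.* We have $\Sigma=(1-\eta)\Sigma_0+(\eta/q)\Pi$. This gives the upper bound and the case $\boldsymbol\beta=0$. Otherwise write $\mathbf v=c\boldsymbol\beta+\mathbf v_\perp$ with $\mathbf v_\perp\perp\boldsymbol\beta$. Then $\|\mathbf v_\perp\|^2\le(q/\eta)\mathbf v^\top\Sigma\mathbf v$, and
$$c^2/4\le c^2\boldsymbol\beta^\top\Sigma_0\boldsymbol\beta\le2\mathbf v^\top\Sigma_0\mathbf v+(4\eta/q)\|\mathbf v_\perp\|^2\le4\mathbf v^\top\Sigma\mathbf v.$$
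Substitute both bounds into $\|\mathbf v\|^2=c^2\|\boldsymbol\beta\|^2+\|\mathbf v_\perp\|^2$. ∎

Padding is used only in the analysis, so the reductions need not know $\boldsymbol\beta$. Both reductions generate $B\in\{0,1\}$ from $y$ and a hidden number $u\in[-1,1]$ according to
$$\mathbb E[B\mid u,y]=\frac12+\frac{9u-y}{20}.\tag{8}$$

*Proof of Theorem 7.* Set $N=p-1$ and $\omega=100\alpha$. Let $k$ be the largest odd integer not exceeding $\kappa/(6\omega)$, so that $k\ge\max\{81,\kappa/(7\omega)\}$. Put
$$\eta=\frac2k,\qquad\tau=\frac1{\lceil\sqrt{kN}\rceil},\qquad R^2=4k^2N,\qquad b_x=\frac{\omega}{68k^2N}.$$
Then $\lambda/b_x=17\kappa/\omega\le\kappa/\alpha$.

Suppose (4) fails for all large $p$. With $h=2\omega\eta n$, we have $20h\le560\omega^2n/\kappa\le10^7\alpha^2n/\kappa$, so (3) holds. We construct an algorithm that contradicts Assumption 3.

**The reduction.** Given constraints $\mathbf a_1,\dots,\mathbf a_{n'}$, reject unless
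$$\frac1{n'}\sum_i\mathbf a_i\mathbf a_i^\top\preceq\frac{2k}NI.\tag{9}$$
To generate a *raw record* $(\mathbf z,y,B)$, choose a uniform constraint $\mathbf a$ of the instance and a fair sign $u$. Set $\mathbf z=u\mathbf a/k$, draw $y$ with probability $\sigma(yu)$, and draw $B$ by (8).

Form the $n$ records of $D'$ independently. With probability $\omega$, generate a raw record and output $(\frac12(\tau,\mathbf z),y,B)$. Otherwise output $\mathbf x=0$ with independent fair $y$ and $B$. Obtain $\mathbf x'=\frac12(\tau,\mathbf z)$ from one more raw record. Accept if $\mathcal M(D')$ assigns $+1$ to $\mathbf x'$.

In each case below we define an ideal law for raw records. We let $P$ and $\nu$ be the laws of a record and of $\mathbf x'$ when ideal raw records are used.

**Case 1: the instance passes (9), and some $\mathbf s$ satisfies at least a $1-\eta$ fraction of it.** Let $\boldsymbol\beta=k\mathbf s$. For a satisfied constraint, $\mathbf z^\top\boldsymbol\beta=u$.

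The ideal law draws $\mathbf a$ among the satisfied constraints, pads $\mathbf z$, and generates $(y,B)$ using $u=\mathbf z^\top\boldsymbol\beta\in\{-1,0,1\}$. Lemma 12 applies, since (9) gives $\Sigma_0\preceq\eta I/\{N(1-\eta)\}$ and since $\boldsymbol\beta^\top\Sigma_0\boldsymbol\beta=1$.

Actual and ideal raw records can be coupled, independently across records, to differ with probability at most $2\eta$. By (8), treatment $y^*=-1$ is better by $1/10$ at every $\mathbf z$.

**Case 2: the instance is random.** Here $\|\mathbf a_i\|^2=k$ and $\mathbb E\,\mathbf a_i\mathbf a_i^\top=(k/N)I$. By the matrix Chernoff bound [24], (9) fails with probability at most $N(e/4)^{n'/N}=o(1)$.

Whenever the reduction selects an index that it has selected before, substitute a fresh random constraint. This affects each raw record with probability at most $n/n'$, which is at most $\eta$ for large $N$. The resulting raw records are i.i.d., and the one for the test point is independent of $D'$.

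A random constraint is symmetric under negation, so $\mathbf z$ is independent of $(u,y,B)$. Pad $\mathbf z$ with $\boldsymbol\beta=0$; Lemma 12 applies because $\Sigma_0=I/(kN)$. This defines the ideal law, again with mismatch probability at most $2\eta$. Under it, $y$ is fair and
$$\mathbb E[B\mid\mathbf z,y]=\tfrac12+c_1y,\qquad c_1=\frac{9\tanh(1/2)-1}{20}\in(0.15,0.16).$$
So treatment $y^*=+1$ is better by more than $1/10$ at every $\mathbf z$.

**Regularity.** In both cases, $P$ satisfies A1 and A2 with $\boldsymbol\beta_0=(0,2\boldsymbol\beta)$, and $\|\boldsymbol\beta_0\|\le R$. Since $\mathbb E\mathbf z=0$,
$$\mathbb E[\mathbf x\mathbf x^\top]=\tfrac\omega4\operatorname{diag}(\tau^2,\Sigma).$$
By Lemma 12, its eigenvalues lie between $b_x$ and $3\omega/(2kN)\le\lambda$. This gives A3 and A4.

Let $\mathbf e_0$ be the first coordinate vector. A5 holds with $\boldsymbol\gamma_y=\frac9{20}\boldsymbol\beta_0-\frac y{10\tau}\mathbf e_0$ in Case 1 and $\boldsymbol\gamma_y=\frac{2c_1y}\tau\mathbf e_0$ in Case 2. Both have norm at most $R$.

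**Conclusion.** In both cases, $V(y^*)-V(T)\ge(\omega/10)\nu\{T\ne y^*\}=10\alpha\,\nu\{T\ne y^*\}$. The expected number of mismatched records is at most $2\omega\eta n=h$. The test point is mismatched with probability at most $2\eta\le1/20$.

By Lemma 6, the reduction rejects in Case 1 with probability at least $3/4$, and accepts in Case 2 with probability at least $3/4-o(1)$. Instances that fail (9) are always rejected. This contradicts Assumption 3. ∎

## VI. Proof of Theorem 8

The CLWE noise would distort a logistic propensity. We first construct a function that compensates for it.

**Lemma 13.** For large $N$, there is a trigonometric polynomial $g:\mathbb R\to[-1,1]$ such that, for $\xi\sim\mathcal N(0,1/N)$ and all $s$,
$$\Big|\frac{1+\mathbb E\,g(s+\xi)}2-\sigma(\cos s)\Big|\le e^{-N}.$$
For uniform $\vartheta$, it satisfies $\mathbb E\,g(\vartheta)=0$ and $\mathbb E[g(\vartheta)\cos\vartheta]\ge0.23$.

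*Proof.* Let $f(s)=\tanh(\frac12\cos s)=2\sigma(\cos s)-1$. On the strip $|\operatorname{Im}s|\le1$, we have $|\frac12\cos s|\le\frac12\cosh1<\pi/4$. Hence $f$ is analytic there and $|f|\le\tan(\pi/4)=1$. Shifting the contour shows that its Fourier coefficients satisfy $|f_l|\le e^{-|l|}$. Define
$$g(s)=\sum_{|l|\le N}f_l\,e^{l^2/(2N)}e^{ils}.$$
Then $\mathbb E\,g(s+\xi)=\sum_{|l|\le N}f_le^{ils}$, which is within $2e^{-N}$ of $f(s)$.

For $|l|\le N$, we have $e^{l^2/(2N)}-1\le l^2e^{|l|/2}/(2N)$. Thus $\|g-f\|_\infty=O(1/N)$, and $|g|\le1$ because $|f|<0.47$ on $\mathbb R$.

Finally, $f_0=0$ because $f(s+\pi)=-f(s)$. Concavity of $\tanh$ on $[0,\infty)$ gives $f(s)\cos s\ge\tanh(1/2)\cos^2s$, so $f_1\ge\frac12\tanh(1/2)>0.23$. ∎

The coefficients of $g$ can be computed by numerical integration.

*Proof of Theorem 8.* Under (i), take $m=\lfloor N/L\rfloor$ for a constant $L\ge30$ chosen below. Under (ii), take $m=\lfloor N^a/\log^2N\rfloor$. Set
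$$p=\binom{N+m}m,\qquad\eta=\exp\Big(-\frac{m^2}{3000N}\Big).$$
For large $N$, we have $30^m\le(N/m)^m\le p\le\{e(1+N/m)\}^m$, $\eta\ge1/p$, and $\eta\to0$. Suppose (3) holds with $h=3\eta n$ for all large $N$. We use the learner to solve CLWE.

**The reduction.** Given a pair $(\mathbf z,\vartheta)$, put $\bar{\mathbf z}=\mathbf z/(2\sqrt N)$. If $\|\bar{\mathbf z}\|>1$, set $\mathbf x=0$. Otherwise, for each multi-index $I$ with $|I|\le m$, set
$$x_I=p^{-2}\binom{|I|}{I}^{1/2}\bar{\mathbf z}^I.$$
By the multinomial theorem, $\|\mathbf x\|^2\le(m+1)p^{-4}\le p^{-3}$.

Draw $y=1$ with probability $(1+g(\vartheta))/2$, and draw $B$ by (8) with $u=\cos\vartheta$. Call the law of this record $Q$. Run $\mathcal M$ on $n$ such records and evaluate its rule at one more. Answer "null" if the result is $+1$.

**Null case.** Here $(y,B)$ is independent of $\mathbf x$, and $y$ is fair. Treatment $+1$ is better everywhere by at least $(9\cdot0.23-1)/10>1/12$. Padding $\mathbf x$ with $\boldsymbol\beta=0$ gives a law within total variation distance $\eta$ of $Q$ that satisfies A1, A2 and A4.

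**Planted case.** Fix $\mathbf v$, and let
$$s=\sqrt{8\pi N}\,\mathbf v^\top\mathbf z=\sqrt{32\pi}\,N\,\mathbf v^\top\bar{\mathbf z}.$$
Let $G$ be the event that $\|\bar{\mathbf z}\|\le1$ and $|s|\le m/e^2$. Gaussian tail bounds give, for large $N$,
$$Q(G^c)\le e^{-N/2}+2\exp\{-m^2/(16\pi e^4N)\}\le\eta,$$
since $16\pi e^4<2745$.

Let $q$ be the degree-$m$ Taylor polynomial of cosine, divided by $1+e^{-m}$. On $G$, the Taylor remainder is at most $|s|^{m+1}/(m+1)!\le e^{-m}$. Hence $|q(s)|\le1$ and $|q(s)-\cos s|\le2e^{-m}$.

For $l\le m$, the multinomial theorem writes $(\mathbf v^\top\bar{\mathbf z})^l$ as a linear function of $\mathbf x$ with coefficient norm $p^2$. So $q(s)=\mathbf x^\top\boldsymbol\beta$ on $G$, where
$$\|\boldsymbol\beta\|\le p^2\sum_{l\le m}\frac{(11N)^l}{l!}\le p^2\Big(\frac{11eN}m\Big)^m\le p^2\Big(\frac Nm\Big)^{2m}\le p^4.$$

On $G$, the features determine $\mathbf z$. Lemma 13 therefore gives
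$$|Q(y=1\mid\mathbf x)-\sigma(\mathbf x^\top\boldsymbol\beta)|\le e^{-N}+e^{-m}\le\eta.$$
In particular $Q(y\mid\mathbf x)\ge1/4$, and so
$$\big|\mathbb E[\cos\vartheta\mid\mathbf x,y]-\cos s\big|\le\frac{\mathbb E|\xi|}{Q(y\mid\mathbf x)}\le\frac4{\sqrt N}.$$
By (8), treatment $-1$ is better by at least $1/10-4/\sqrt N\ge1/12$ throughout $G$.

Define $P$ from $Q$ in three steps:

1. Condition the features on $G$.
2. Replace the propensity by $\sigma(y\,\mathbf x^\top\boldsymbol\beta)$, keeping the law of $B$ given $(\mathbf x,y)$.
3. Pad the features, giving padded records a fair $y$ and a benefit from (8) with $u=0$.

Each step moves the law by at most $\eta$ in total variation. Lemma 12 applies because $\|\mathbf x\|^2\le p^{-3}$ and $\mathbb E[q(s)^2\mid G]\to1/2$. The least eigenvalue is therefore at least $(16p^8+p^2)^{-1}\ge p^{-9}$. So $P$ satisfies A1, A2 and A4, and treatment $-1$ is better by at least $1/12$ everywhere.

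**Conclusion.** In each case, apply Lemma 6 with $\alpha=1/120$, $h=3\eta n$ and $\nu$ the feature distribution. The reduction is correct with probability at least $3/4$. Its running time is at most $p^A$, for a constant $A$ determined by the learner's running time.

Under (i), $\log p\le(N/L)\log\{e(L+2)\}$. A large enough $L$ makes $p^A\le2^{c_0N}$, contradicting Assumption 4(i). For this fixed $L$, $\log(1/\eta)$ is at least a constant multiple of $\log p$.

Under (ii), $\log p=\Theta(N^a/\log N)$. So $p^A\le2^{N^a}$, contradicting Assumption 4(ii). Here $\log(1/\eta)=N^{2a-1-o(1)}=(\log p)^{2-1/a-o(1)}$.

In both cases (3) must fail for infinitely many $p$. This is the claimed bound with $\Gamma=1/(60\eta)$. ∎

## VII. Proof of Theorem 9

Define
$$\Phi_T=\min_{\|\Theta\|_F^2\le3R^2}\mathbb E\,\varphi_T(\Theta^\top\mathbf x;d).$$
Lemma 14 relates $\Phi_T$ to the value of $T$, and Lemma 15 relates it to the score $S_T$.

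**Lemma 14.** The function $\varphi_T$ is convex, nonnegative and 1-Lipschitz, with $\varphi_T(0;d)\le1$. There is a number $L_0$, independent of $T$, such that:

- for (5), $L_0+tV(T)-5t^2\le10\Phi_T\le L_0+tV(T)$;
- for (6) under A5, $10\Phi_T=L_0+tV(T)$.

*Proof.* On $[-2,2]$, we have $\ell''\ge1/10$ and $\ell\ge0.12$. The function (5) is convex and nonnegative.

In (6), the term in braces is linear in $a_{-y}$. On the box, its absolute value is at most 23, and its Hessian in $(r,a_y)$ has norm at most 26. The other terms have Hessian at least $I/10$ in $(r,a_y)$. Since $t=1/300$, (6) is also convex and nonnegative on the box.

Both functions and their gradients are bounded by 10 on the box. So the infimal convolution $\varphi_T$ has the stated properties and equals $F_T/10$ there.

Let $\psi(\cdot)=10\,\mathbb E[\varphi_T(\cdot;d)\mid\mathbf x]$ and $r_0=\mathbf x^\top\boldsymbol\beta_0$. For (5), A2 gives
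$$\psi(r_0)=\mathbb E[\ell(yr_0)\mid\mathbf x]+t\mu(\mathbf x,T(\mathbf x)),\qquad|\psi'(r_0)|\le t.$$
The second bound holds because the logistic score has conditional mean zero and $\sigma(s)e^{-s}\le1$. For $|r-r_0|\le1$,
$$\psi(r)\ge\psi(r_0)-t|r-r_0|+\frac{(r-r_0)^2}{20}\ge\psi(r_0)-5t^2.\tag{10}$$
At $|r-r_0|=1$, the middle expression is at least $\psi(r_0)$, because $t\le1/20$. By convexity, $\psi(r)\ge\psi(r_0)-5t^2$ for all $r$. Taking expectations gives the lower bound, and $\Theta=\boldsymbol\beta_0$ gives the upper bound.

For (6), consider the point $(r_0,\mathbf x^\top\boldsymbol\gamma_1,\mathbf x^\top\boldsymbol\gamma_{-1})$, which is interior to the box. At this point,
$$\mathbb E[\tilde B-a_y\mid\mathbf x,y]=0,\qquad\mathbb E[\mathbf 1\{y=T(\mathbf x)\}(1+e^{-yr_0})\mid\mathbf x]=1,$$
and the logistic score has conditional mean zero. So $\nabla\psi=0$ there. Hence the feasible matrix $\Theta=(\boldsymbol\beta_0,\boldsymbol\gamma_1,\boldsymbol\gamma_{-1})$ minimizes $\psi$ for almost every $\mathbf x$. At this matrix, the braces have expectation $V(T)-\frac12$, and the other terms do not depend on $T$. ∎

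**Lemma 15.** The program (7) is convex, and $S_T$ has global sensitivity at most $2K/n$. Under A1–A3, if $n\gtrsim\{R^2\log(2p)+\kappa J\}/\zeta^2$, then $\max_T|S_T-\Phi_T|\le4\zeta$ with probability at least $1-\rho/2$.

*Proof.* The set $\mathcal K$ is convex by the Schur complement. Each summand $f$ in (7) is the positive part of a convex function, so it is convex.

Let $s=\|\Theta^\top\mathbf x\|$. Since $\mathbf x^\top\Lambda\mathbf x\ge s^2$, every record satisfies
$$0\le f\le(1+s-s^2/K)_+\le1+K/4\le2K.$$
This proves the sensitivity bound.

Next, $0\le\mathbb E\varphi_T-\mathbb Ef\le\lambda\operatorname{tr}\Lambda/K\le3\zeta$. Thus $\min_{\mathcal K}\mathbb Ef$ is within $3\zeta$ of $\Phi_T$. It remains to bound
$$Z=\sup_{\mathcal K}\Big|\frac1n\sum_if(d_i)-\mathbb Ef\Big|.$$

Let $\varsigma_i$ be independent fair signs. Apply symmetrization, scalar contraction to the positive part, and vector contraction [25] to the 1-Lipschitz function $\varphi_T$. These give
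$$\mathbb EZ\lesssim\frac{1+R}{\sqrt n}+\frac{R^2}K\,\mathbb E\Big\|\frac1n\sum_i\varsigma_i\mathbf x_i\mathbf x_i^\top\Big\|_{\rm op}.$$
The matrices $\varsigma_i\mathbf x_i\mathbf x_i^\top$ have mean zero, norm at most 1 and second moment at most $\lambda I$. The matrix Bernstein inequality [24] bounds the last expectation by a constant times $\sqrt{\lambda\log(2p)/n}+\log(2p)/n$. Using $K\ge\kappa=\lambda R^2\ge1$ and $n\ge R^2\log(2p)$, we obtain
$$\mathbb EZ\lesssim\sqrt{\{1+R^2\log(2p)\}/n}.$$

Also, $\mathbb Ef^2\le2+2\,\mathbb Es^2\le8\kappa$. Bousquet's inequality [26, Theorem 12.5] now gives, with probability at least $1-e^{-J}$,
$$Z\lesssim\mathbb EZ+\sqrt{\kappa J/n}+KJ/n.$$
At the stated sample size this yields $Z\le\zeta$. A union bound over $\mathcal T$ completes the proof. ∎

*Proof of Theorem 9.* The ellipsoid method solves (7) to accuracy $1/n$ in polynomial time. The computed scores have sensitivity at most $(2K+2)/n\le4K/n$, so Algorithm 1 is $\epsilon$-DP.

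Suppose $n\gtrsim\{R^2\log(2p)+\kappa J/\epsilon\}/\zeta^2$. Then $1/n\le\zeta$, and the selection error $8KJ/(n\epsilon)$ is at most $\zeta$. By Lemma 15, with probability at least $1-\rho$,
$$\Phi_{\hat T}\ge\max_T\Phi_T-11\zeta.$$
By Lemma 14, the regret is at most $5t+110\zeta/t=16t\le\alpha$ for (5), and at most $110\zeta/t=\alpha$ for (6). The sample sizes follow because $\zeta$ is a constant multiple of $\alpha^2$ in the first case and of $\alpha$ in the second. ∎

## VIII. Proofs of Proposition 10 and Corollary 11

*Proof of Proposition 10.* Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and put
$$w_{\boldsymbol\beta}(d)=1+e^{-y[\mathbf x^\top\boldsymbol\beta]},\qquad g_T(d)=B\,\mathbf 1\{y=T(\mathbf x)\}.$$
The function classes below are bounded Lipschitz combinations of halfspace indicators and clipped linear functions. Their uniform entropy at scale $r$ is $O(p\log(2/r))$. By Dudley's and McDiarmid's inequalities [26], their uniform deviations are $O(\sqrt{(p+J)/n})$, simultaneously over $\mathcal T$, with probability at least $1-\rho/2$.

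(i) Apply the exponential mechanism to the scores
$$\sup_{\boldsymbol\beta}\inf_{\mathbf v}\frac1n\sum_i\{g_T(d_i)+y_i\operatorname{sign}(\mathbf x_i^\top\mathbf v)\}\,w_{\boldsymbol\beta}(d_i),$$
which have sensitivity at most $16/n$. It suffices to show that the population score equals $V(T)$.

Let $e_y=P(y\mid\mathbf x)/\sigma(y[\mathbf x^\top\boldsymbol\beta])-1$. Given $\mathbf x$, a summand has mean
$$\mu(\mathbf x,T(\mathbf x))(1+e_{T(\mathbf x)})+\operatorname{sign}(\mathbf x^\top\mathbf v)(e_1-e_{-1}).$$
At $\boldsymbol\beta=\boldsymbol\beta_0$, this equals $\mu(\mathbf x,T(\mathbf x))$ for every $\mathbf v$. For any other $\boldsymbol\beta$, the choice $\mathbf v=\boldsymbol\beta-\boldsymbol\beta_0$ makes the last term $-|e_1|-|e_{-1}|$. The mean is then at most $\mu(\mathbf x,T(\mathbf x))$, as required.

(ii) For each $T$, minimize $n^{-1}\sum_iF_T(\mathbf x_i^\top\boldsymbol\beta;d_i)$, with $F_T$ from (5), subject to $\max_i|\mathbf x_i^\top\boldsymbol\beta|\le1$. Return the rule with the largest minimum. The program is convex, $\boldsymbol\beta_0$ is feasible, and clipping has no effect on the sample at feasible points.

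At the stated sample size, the uniform deviation for the clipped class is at most $t^2$. By (10), each minimum lies between $L_0+tV(T)-6t^2$ and $L_0+tV(T)+t^2$. The regret is at most $7t\le\alpha$.

(iii) Apply the exponential mechanism to $n^{-1}\sum_ig_T(d_i)w_{\boldsymbol\beta_0}(d_i)$, and use Hoeffding's inequality. ∎

*Proof of Corollary 11.* For $\rho\le1/100$, we have $\log\{1/(20\rho)\}\ge\frac13\log(1/\rho)$. Theorem 7 gives the lower bound when $n\le p^{1.4}$, and for large $p$ any greater $n$ already exceeds it. The upper bounds follow from Theorem 9 and Proposition 10(i), because $R^2\log(2p)$ and $p$ are both $o(p^{1.1})$. ∎
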